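\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\title[How rarely can Backtracking GD backtrack?]{How rarely can Backtracking Gradient Descent backtrack?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cheap way to run Backtracking Gradient Descent on $\mathbb{R}^k$ is to do the line search only at times $n_0<n_1<\ldots$, and to re-use the learning rate in between, provided that the cost function $f$ does not increase. Truong proved a convergence theorem for this method when the gaps $N_j=n_{j+1}-n_j$ are bounded. We ask which schedules force every bounded sequence of this kind to converge, for all $f$ in a given class.

For $k\geq 3$, bounded gaps are necessary already for $C^{\infty}$ functions with three critical points, and the exact condition for real analytic functions is $N_j=o(\log n_j)$. For $C^3$ Morse functions the answer depends on the dimension. Every schedule works if $k\leq 2$. The exact condition is $N_j=o(n_j)$ if $k=3$. If $k\geq 4$, then $N_j=o(j)$ works and $\liminf N_j/j>0$ fails. In every dimension $k\geq 3$, the number of line searches in the first $n$ steps must grow faster than $\log n$ for this class, and any faster growth is enough for a suitable schedule. The analytic and Morse counterexamples are polynomials.

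We also allow unbounded learning rates, at most $h(\|\nabla f\|)$ when chosen, each used for at most $N$ steps. For $k\geq 2$ and $C^2$ functions with countably many critical points, all bounded sequences converge if and only if $\lim_{t\rightarrow 0}th(t)^N=0$.
\end{abstract}
\maketitle

This note is about the limits of two results in \cite{truong}. One of them allows the line search in Backtracking Gradient Descent (GD) to be skipped for a bounded number of steps. The other allows it to return unbounded learning rates.

Throughout, $0<\alpha,\beta<1$ and $\delta_0>0$ are arbitrary but fixed. For a $C^1$ function $f:\mathbb{R}^k\rightarrow\mathbb{R}$, a number $\delta>0$ satisfies Armijo's condition \cite{armijo} at $x$ if
\[
f(x-\delta\nabla f(x))-f(x)\leq-\alpha\delta\|\nabla f(x)\|^2 .
\]
The line search of Backtracking GD returns $\delta(x)$, the first of the numbers $\delta_0,\beta\delta_0,\beta^2\delta_0,\ldots$ with this property. Since searching is expensive, Truong and Nguyen \cite{truong-nguyen} suggested doing it only from time to time when training neural networks, and keeping the learning rate while the cost does not go up. We formalise this as in \cite[Theorem 0.3]{truong}, but with no bound on the time between searches.

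\medskip
{\bf Intermittent Backtracking GD.} A \emph{schedule} is an infinite sequence of integers $0=n_0<n_1<n_2<\ldots$. Its \emph{gaps} are $N_j=n_{j+1}-n_j$. A sequence $\{x_n\}$ \emph{follows} the schedule if, with $\tau_j=\delta(x_{n_j})$,
\begin{equation}\label{EqRule}
x_{n+1}=x_n-\tau_j\nabla f(x_n),\qquad f(x_{n+1})\leq f(x_n)\qquad(n_j\leq n<n_{j+1}).
\end{equation}
The schedule is \emph{safe} for a class of functions if, for every $f$ in the class, every bounded sequence following it converges to a critical point of $f$. Boundedness is automatic when $f$ has compact sublevel sets.
\medskip

By \cite[Theorem 0.3]{truong}, schedules with bounded gaps are safe for functions with at most countably many critical points. The main such functions are the Morse functions, whose critical points are all non-degenerate. The schedule $n_j=j$ is also safe for real analytic functions \cite{absil}. We know of no earlier result for unbounded gaps. Theorems \ref{TheoremExamples} and \ref{TheoremConvergence} below give the following picture.

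\medskip
\begin{center}\small
\begin{tabular}{l|l|l}
class of functions & dimension & the schedule is safe\\ \hline
$C^2$, countably many critical points & $k\geq3$ & iff $\sup N_j<\infty$\\
real analytic & $k\geq3$ & iff $N_j=o(\log n_j)$\\
$C^3$ Morse & $k\leq2$ & always\\
$C^3$ Morse & $k=3$ & iff $N_j=o(n_j)$\\
$C^3$ Morse & $k\geq4$ & if $N_j=o(j)$,\\
 & & only if $\liminf N_j/j=0$
\end{tabular}
\end{center}
\medskip

For example, the schedule $n_j=\lfloor j^p\rfloor$ with $p\geq1$ is always safe for $C^3$ Morse functions on $\mathbb{R}^3$, but on $\mathbb{R}^4$ it is safe exactly when $p<2$.

It is known that GD can fail to converge when Armijo's condition is dropped altogether. See \cite[Section 2.6]{truong-nguyen} for constant learning rates, \cite[Counterexample 3.2]{autogd} for a limit cycle along which the cost decreases, and \cite{chen,liang} for chaos caused by large learning rates. Our examples have a further constraint to meet. Armijo's condition holds at all the prescribed times $n_j$, so the gradient tends to $0$ along these times. The sequence must therefore leave a critical point and come back on time, infinitely often, without ever increasing $f$.

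\begin{theorem}\label{TheoremExamples}
Let a schedule be given. In each of the following cases there is a function $f:\mathbb{R}^k\rightarrow\mathbb{R}$ of the stated type, and a bounded sequence following the schedule, which does not converge and has a cluster point that is not critical.

1) $k\geq3$ and $\sup N_j=\infty$. Here $f$ is $C^{\infty}$ and has three critical points.

2) $k\geq3$ and $\limsup N_j/\log n_j>0$. Here $f$ is a polynomial of degree $4$ with three critical points.

3) $k\geq3$ and $\limsup N_j/n_j>0$. Here $f$ is a Morse polynomial of degree $3$.

4) $k\geq4$ and $\liminf N_j/j>0$. Here $f$ is a Morse polynomial.
\end{theorem}

\begin{proof}
After multiplying $f$ by a constant, we may assume $\delta_0=1$. It is enough to treat the smallest dimension, since we can add $\|z\|^2/2$ in further variables $z$ and start from $z=0$. Our sequences will be orbits of $T(x)=x-\nabla f(x)$. Such an orbit follows the schedule if $f(x_n)$ is non-increasing and $\delta=1$ satisfies Armijo's condition at every $x_{n_j}$.

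We will use the following standard fact.

\smallskip
(P) \emph{If $f$ and $\zeta\geq0$ are $C^{\infty}$, then there is an affine function $\ell$ such that all critical points of $f+\zeta\ell$ in $\{\zeta>0\}$ are non-degenerate. On $\{\zeta=0\}$, the functions $f$ and $f+\zeta\ell$ have the same values and gradients.}
\smallskip

Indeed, adding $\langle p,\cdot-x\rangle$ to $\ell$ changes $\nabla(f+\zeta\ell)(x)$ by $\zeta(x)p$. So $(x,\ell)\mapsto\nabla(f+\zeta\ell)(x)$ is a submersion where $\zeta>0$. By the transversality theorem \cite[Chapter 2]{guillemin-pollack}, $0$ is a regular value of $\nabla(f+\zeta\ell)$ on this set for almost every $\ell$. The second assertion holds because $\nabla\zeta=0$ where $\zeta=0$.

\smallskip
\emph{Step 1: an invariant set.} We write $x=(s,y,v)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{k-2}$. For a parameter $a\geq8$, put
\begin{gather*}
P(s)=as(1-s),\qquad \psi(s)=(4s(1-s))^3,\\
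F(s,y)=y(y-P(s)),\qquad \chi(s,y)=(4/a)^3y^2(3P(s)-2y).
\end{gather*}
The critical points of $F$ are $(0,0)$, $(1,0)$ and $(1/2,a/8)$, and they are non-degenerate. For smooth functions $\phi$ and $Q\geq0$ to be chosen, let
\[
f(s,y,v)=F(s,y)+\phi(v)-\chi(s,y)Q(v).
\]
On the line $y=0$ we have $\nabla F=(0,-P)$, $\chi=0$ and $\nabla\chi=0$. On the parabola $y=P(s)$ we have $\nabla F=(-PP',P)$, $\chi=\psi$ and $\nabla\chi=(\psi',0)$. Hence $T$ exchanges the line and the parabola:
\begin{equation}\label{EqMap}
\begin{aligned}
T(s,0,v)&=\big(s,\ P(s),\ v-\nabla\phi(v)\big),\\
T(s,P(s),v)&=\big(s^+,\ 0,\ v-\nabla\phi(v)+\psi(s)\nabla Q(v)\big),
\end{aligned}
\end{equation}
where
\[
s^+=s+\big[a^2+192s(1-s)Q(v)\big]\,s(1-s)(1-2s).
\]
An orbit starting from $(s_0,0,v_0)$ thus has the form
\[
x_{2m}=(s_m,0,v_{2m}),\qquad x_{2m+1}=(s_m,P(s_m),v_{2m+1}),
\]
and $F=0$ along it.

Let $I_0=[0,1/a]$ and $I_1=[1/2,1/2+1/a]$. The square bracket is at least $a^2$ for $s\in[0,1]$. So the following holds, whatever $v$ is. On $I_0$ we have $s^+\geq\frac{21}{32}a^2s\geq as$. At the two ends of $I_0$ we have $s^+=0$ and $s^+\geq1$. At the two ends of $I_1$ we have $s^+=1/2$ and $s^+\leq\frac58-\frac{15}{32}a<0$.

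\smallskip
\emph{Step 2: excursions at prescribed times.} Let $J$ be an infinite set of indices with $N_j\geq15$ for $j\in J$. Put $m_j=\lfloor n_j/2\rfloor$, and call the integers $m_{j+1}-1$ with $j\in J$ \emph{marked}. No two marked integers are consecutive. We claim that for every $v_0$ there is $s_0$ such that $s_m\in I_1$ for marked $m$, and $s_m\in I_0$ for all other $m$.

This is the usual covering argument for interval maps (see \cite{li-yorke}). Let $I(m)$ be the interval prescribed for $s_m$, and regard $s_m$ as a continuous function of $s_0$. Suppose that it maps a compact interval $U_m$ onto $I(m)$. By the values of $s^+$ at the ends of $I(m)$, we have $s_{m+1}(U_m)\supset I(m+1)$. So $s_{m+1}$ maps some compact interval $U_{m+1}\subset U_m$ onto $I(m+1)$. We start with $U_0=I(0)$ and take $s_0\in\bigcap_mU_m$.

For marked $m$ we have $\|x_{2m+1}-x_{2m}\|=\|\nabla f(x_{2m})\|\geq P(s_m)\geq1$. Therefore, if $\{v_n\}$ is bounded, then the orbit is bounded, does not converge, and has a cluster point that is not critical. It remains to make it follow the schedule.

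Let $G_i$ be the norm of the $(s,y)$-part of $\nabla f(x_{n_i})$. Let $j$ be the smallest element of $J$ with $j\geq i$, and put $m^*=m_{j+1}-1$. There is no marked integer in $[m_i,m^*)$, so
\begin{equation}\label{EqSmall}
s_m\leq a^{m-m^*}\qquad(m_i\leq m\leq m^*).
\end{equation}
By (\ref{EqMap}), $G_i\leq as_{m_i}+s_{m_i+1}$ for both parities of $n_i$. Also
\[
m^*-m_i-1\geq(n_{j+1}-n_i-5)/2\geq(n_{j+1}-n_i)/3 .
\]
Hence
\begin{equation}\label{EqG}
\max\{G_i,s_{m_i}\}\leq2a^{-(n_{j+1}-n_i)/3}.
\end{equation}

\smallskip
\emph{Step 3: a criterion in dimension $3$.} Let $k=3$ and $Q=0$. Then $v_{n+1}=v_n-\phi'(v_n)$ does not depend on $s_0$, and $f(x_n)=\phi(v_n)$. Put $\sigma_n=|\phi'(v_n)|$. Assume that all $v_n$ lie in a compact interval on which $|\phi''|\leq1-\alpha$, and that
\begin{equation}\label{EqCriterion}
\limsup_{j\rightarrow\infty}\ \sigma_{n_j}a^{N_j/3}=\infty .
\end{equation}
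Since $\sigma_n$ is bounded, the set $J=\{j:\ N_j\geq15,\ (1-\alpha)\sigma_{n_j}a^{N_j/3}\geq2\}$ is infinite. We check that the orbit from Step 2 follows the schedule. The bound on $\phi''$ gives
\[
f(x_n)-f(x_{n+1})\geq\tfrac{1+\alpha}{2}\sigma_n^2,\qquad \sigma_{n+1}\leq2\sigma_n .
\]
With $i,j$ as in (\ref{EqG}), and using $a^{1/3}\geq2$, we get
\[
G_i\leq(1-\alpha)2^{n_i-n_j}\sigma_{n_j}\leq(1-\alpha)\sigma_{n_i}.
\]
Thus $\alpha(\sigma_{n_i}^2+G_i^2)\leq\frac{1+\alpha}{2}\sigma_{n_i}^2$, which gives Armijo's condition at $x_{n_i}$.

\smallskip
\emph{Step 4: parts 1), 2) and 3).} For 3), let $N_j\geq\eta n_j$ infinitely often, where $\eta>0$. Take $a=8$, $v_0=1$ and $\phi(v)=\lambda v^2/2$, where $0<\lambda\leq1-\alpha$ and $(1-\lambda)2^{\eta}>1$. Then $\sigma_n=\lambda(1-\lambda)^n$, and (\ref{EqCriterion}) holds.

For 2), let $N_j\geq\eta\log n_j$ infinitely often. Take $\phi(v)=v^4/4$ and $v_0>0$ with $3v_0^2\leq1-\alpha$. Then $v_n$ decreases to $0$ and $v_{n+1}^{-2}-v_n^{-2}\rightarrow2$, so $\sigma_n\sim(2n)^{-3/2}$. Hence (\ref{EqCriterion}) holds as soon as $\eta\log a\geq6$.

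For 1), take $a=8$ and $v_0=1$. Let $b\geq0$ be a smooth function which is positive exactly on $(1/2,2)$, with $b(1)=1$. On $[0,1]$ we put
\[
\phi'(v)=\sum_{i\geq0}c_i\,b(2^iv),\qquad 0<c_i\leq\bar c_i:=\epsilon e^{-i^2},
\]
where $\epsilon>0$ satisfies $\sum_i\bar c_i2^i\max|b'|\leq1-\alpha$. This function is smooth, flat at $0$ and positive on $(0,1]$. We extend it to a smooth odd function which is positive on $(0,\infty)$, so that $f$ has three critical points. For the series and for its partial sums, $v\mapsto v-\phi'(v)$ is strictly increasing. Hence $v_n$ decreases and never reaches or crosses a zero of $\phi'$.

Put $c_{2i}=\bar c_{2i}$ for all $i$. We choose $c_1,c_3,\ldots$ in turn. To choose $c_{2i-1}$, consider the orbit for the partial sum ending with the index $2i$. If $c_{2i-1}=\bar c_{2i-1}$, this sum is positive on $[2^{-2i},1]$. As the gaps are unbounded, we can then fix $j$ with $v_{n_j}<2^{-2i}$ and $c_{2i}2^{N_j}\geq i$. If instead $c_{2i-1}=0$, the sum vanishes at $2^{1-2i}$, so $v_{n_j}>2^{-2i}$. By continuity, some value in between gives $v_{n_j}=2^{-2i}$, and hence $\sigma_{n_j}=c_{2i}$. The later terms of the series vanish on $[2^{-2i},1]$ and do not change this. So (\ref{EqCriterion}) holds.

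\smallskip
\emph{Step 5: the function for part 4).} Now $v\in\mathbb{R}^2$. Let $\lambda=1-\alpha$ and $u=(\sin\theta,\cos\theta)$. For $0\leq t\leq1$ define symmetric matrices
\[
D_0=\mathrm{diag}(-1,\alpha),\quad D_1=\frac{uu^{T}}{1+\lambda},\quad D_t=(1-t)D_0+tD_1,\quad B_t=I-D_t .
\]
All $D_t$ have norm at most $1$, and $B_0=\mathrm{diag}(2,\lambda)$. Write $B[v]=\langle Bv,v\rangle$, and take
\[
\phi(v)=\tfrac12B_0[v],\qquad Q(v)=\tfrac12(B_0-B_1)[v].
\]
The margin in Armijo's condition for $\phi$ at $v=(v',v'')$ is
\[
\mathcal{A}(v):=\phi(v)-\phi(D_0v)-\alpha\|B_0v\|^2=\tfrac12\lambda^3(v'')^2-4\alpha(v')^2 .
\]
For $\theta=0$ we have $B_1=\mathrm{diag}(1,\lambda/(1+\lambda))$ and $D_1B_0D_1=\mathrm{diag}(0,\lambda/(1+\lambda)^2)$. So we can fix a small $\theta>0$ for which $B_0-B_1$ and $B_1-D_1B_0D_1$ are positive definite, and $\mathcal{A}(D_0u)>0$. In particular $Q\geq0$, and $\mathcal{A}(D_0^{p}u)>0$ for all integers $p\leq1$.

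The function $t\mapsto B_0[D_tv]-B_t[v]$ is convex, and it is non-positive at $t=0$ and $t=1$. Therefore
\begin{equation}\label{EqMonotone}
B_0[D_tv]\leq B_t[v]\leq B_0[v]\qquad(0\leq t\leq1).
\end{equation}
Along an orbit from Step 2, put $\psi_m=\psi(s_m)\in[0,1]$. By (\ref{EqMap}),
\begin{gather*}
v_{2m+1}=D_0v_{2m},\qquad v_{2m+2}=D_{\psi_m}v_{2m+1},\\
f(x_{2m})=\tfrac12B_0[v_{2m}],\qquad f(x_{2m+1})=\tfrac12B_{\psi_m}[v_{2m+1}].
\end{gather*}
So $\|v_n\|\leq\|v_0\|$, and $f(x_n)$ is non-increasing by (\ref{EqMonotone}).

\smallskip
\emph{Step 6: Armijo's condition in part 4).} The matrix $R=D_1\,\mathrm{diag}(-1,0)$ has image $\mathbb{R}u$, and $Ru\neq0$ because $\theta>0$. Choose a closed double cone $\mathcal{C}$ with $u$ in its interior, so narrow that $\mathcal{A}(v)>0$, $\mathcal{A}(D_0v)>0$ and $Rv\neq0$ for $v\in\mathcal{C}\setminus\{0\}$. By compactness there are $\epsilon,\rho\in(0,1)$ such that
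\begin{equation}\label{EqCone}
\|R'-R\|\leq2\epsilon,\ v\in\mathcal{C}\quad\Longrightarrow\quad R'v\in\mathcal{C},\ \|R'v\|\geq\rho\|v\|.
\end{equation}
Choose $\eta>0$ and $j_0$ such that $N_j\geq\max\{15,\eta j\}$ and $\alpha^{N_j-2}\leq\epsilon$ for $j\geq j_0$. We apply Step 2 with $J=\{j:\ j\geq j_0\}$ and $v_0=D_0^{-2m_{j_0}}u$. None of these choices depends on $a$, which we now take large. The constants below do not depend on $a$ or $j$.

By (\ref{EqSmall}), the sum of $\psi_m$ over any run of unmarked integers is $O(1/a)$. For marked $m$ we have $1-\psi_m=O(1/a)$. Since we multiply matrices of norm at most $1$, it follows that
\[
v_n=D_0^{n-2m_{j_0}}u+O(1/a)\qquad(n\leq2m_{j_0}),
\]
and that for $j\geq j_0$ we have $v_{2m_{j+1}}=R_jv_{2m_j}$, where
\[
R_j=D_1D_0^{2(m_{j+1}-m_j)-1}+O(1/a).
\]
The last exponent is odd and at least $N_j-2$. So $\|R_j-R\|\leq2\epsilon$ when $a$ is large. By (\ref{EqCone}), $v_{2m_j}\in\mathcal{C}$ and $\|v_{2m_j}\|\geq\rho^j/2$ for $j\geq j_0$. Since $v_{n_j}$ is $v_{2m_j}$ or $D_0v_{2m_j}$, there is $c>0$ with
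\[
\mathcal{A}(v_{n_j})\geq c\rho^{2j}.
\]
After decreasing $c$, the formula for $v_n$ with $n\leq2m_{j_0}$ gives this for $j<j_0$ too. By (\ref{EqG}), for $n=n_j$ we obtain
\begin{align*}
f(x_n)-f(x_{n+1})-\alpha\|\nabla f(x_n)\|^2&=\mathcal{A}(v_n)+O(\psi_{m_j})-\alpha G_j^2\\
&\geq c\rho^{2j}-Ca^{-\max\{5,\,\eta j/3\}}.
\end{align*}
If $a$ is large enough, this is positive for all $j\geq0$. So the orbit follows the schedule.

Finally, we replace $f$ by the polynomial $f+F^2\ell$ given by (P). This does not affect the orbit, which lies in $\{F=0\}$. By (\ref{EqMap}), the only critical points in $\{F=0\}$ are those with $s\in\{0,1\}$, $y=0$ and $v=0$. At these points $\chi Q$ and $F^2\ell$ vanish to order at least $3$, so the Hessian is $\nabla^2F\oplus B_0$, which is invertible. Hence the new polynomial is Morse.
\end{proof}

{\bf Remarks.} The initial points above are special. If we ask only for $C^{\infty}$ functions, then in 1), 3) and 4) the failure can be made to occur on an open set of initial points, for a function which has compact sublevel sets and finitely many critical points, and is Morse in 3) and 4). To see this (with $\delta_0=1$), keep $f$ on a closed ball whose interior contains the orbit and the critical points. Outside a larger concentric ball, replace it by $K+\|x-x_1\|^2/2$. Interpolate smoothly, and apply (P) in the shell between the two spheres. Now $T$ sends every point outside the larger ball to $x_1$, and for large $K$ this step satisfies Armijo's condition on an open set of such points.

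The example in 4) suggests why the dimension matters. At the saddle point $0$, the derivative of $T$ has the eigenvalues $\pm\sqrt{1+a^2}$, $\alpha$ and $-1$. The first two carry the sequence away at no cost. The third provides the decrease which Armijo's condition asks for. The fourth preserves the value of $f$ from one search to the next. We next prove the matching convergence results, and for Morse functions the proof shows that an escape does need eigenvalues of the first three kinds.

\begin{theorem}\label{TheoremConvergence}
1) If $N_j=o(\log n_j)$, then the schedule is safe for real analytic functions on $\mathbb{R}^k$, for every $k$.

2) The schedule is safe for $C^3$ Morse functions on $\mathbb{R}^k$ in each of the following cases.

a) $k\leq2$.

b) $k=3$ and $N_j=o(n_j)$.

c) $k$ is arbitrary, and for every $\eta>0$ there are arbitrarily large $p$ such that
\begin{equation}\label{EqRestart}
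N_j\leq\eta\,(p+n_j-n_p)\quad\mbox{for all }j\geq p .
\end{equation}
In particular, c) applies if $N_j=o(j)$.
\end{theorem}

\begin{proof}
The last sentence holds because $p+n_j-n_p\geq j$.

Let $\{x_n\}$ follow the schedule and lie in a closed ball $\Omega$. Below, $c$ and $C$ denote positive constants which do not depend on $j$ and may change from line to line. We may assume that no $x_n$ is critical, and that $f(x_n)$ decreases to $0$. Put $E_j=f(x_{n_j})$ and $g_j=\|\nabla f(x_{n_j})\|$. Since $\nabla f$ is locally Lipschitz, $\delta(x)$ is bounded away from $0$ on $\Omega$. Hence $\tau_j\geq c$, and
\begin{equation}\label{EqDescent}
E_j-E_{j+1}\geq\alpha\tau_jg_j^2\geq cg_j^2 .
\end{equation}
So $E_j>0$ and $g_j\rightarrow0$, and it suffices to show that $\{x_n\}$ converges. We call $x_{n_j},\ldots,x_{n_{j+1}}$ the $j$-th \emph{block}.

\smallskip
1) As in \cite{absil}, we use the inequality of {\L}ojasiewicz \cite{lojasiewicz}: there is $\theta\in(1/2,1)$ such that $\|\nabla f(x)\|\geq c|f(x)|^{\theta}$ for all $x\in\Omega$ with $|f(x)|$ small enough. By (\ref{EqDescent}), for large $j$,
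\[
E_{j+1}^{1-2\theta}-E_j^{1-2\theta}\geq(2\theta-1)E_j^{-2\theta}(E_j-E_{j+1})\geq c .
\]
So $E_j\leq Cj^{-1-2\sigma}$ for some $\sigma>0$. By (\ref{EqDescent}) and the Cauchy--Schwarz inequality,
\[
\sum_{p\leq j<2p}g_j\leq C(pE_p)^{1/2}\leq Cp^{-\sigma}.
\]
One step multiplies $\|\nabla f\|$ by at most a constant $A\geq2$, so the steps in the $j$-th block have total length at most $\delta_0A^{N_j}g_j$. The assumption gives $n_j=O(j^2)$, and then $A^{N_j}=j^{o(1)}$. Summing over $p=1,2,4,\ldots$, we get $\sum_n\|x_{n+1}-x_n\|<\infty$.

\smallskip
2) From now on $j$ is large. The set $Z$ of critical points in $\Omega$ with $f=0$ is finite, and it contains all cluster points of $\{x_{n_j}\}$. Let $z_j\in Z$ be nearest to $x_{n_j}$, so that $r_j=\|x_{n_j}-z_j\|\rightarrow0$. Put $L_j=-\log E_j$ and $\Delta_j=L_{j+1}-L_j$. We have $cr_j\leq g_j\leq Cr_j$ and $E_j\leq Cr_j^2$. Together with (\ref{EqDescent}), this gives
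\begin{equation}\label{EqBasic}
c\leq\tau_j\leq C,\qquad cr_j^2\leq E_j\leq Cr_j^2,\qquad\Delta_j\geq c .
\end{equation}
(This way of bounding $\tau_j$ from above is taken from \cite{truong-nguyen2}.)

For each point of $Z$, fix an orthonormal eigenbasis of the Hessian. Let $H$ be the Hessian at $z_j$, and $\lambda_1\leq\ldots\leq\lambda_k$ its eigenvalues. For $0\leq t\leq N_j$ let $\xi_t=x_{n_j+t}-z_j$, with coordinates $\xi_t^l$ in this basis. Inside the block we have
\begin{equation}\label{EqTaylor}
\begin{aligned}
\xi_{t+1}&=(I-\tau_jH)\xi_t+O(\|\xi_t\|^2),\\
f(x_{n_j+t})&=\tfrac12\langle H\xi_t,\xi_t\rangle+O(\|\xi_t\|^3).
\end{aligned}
\end{equation}
Moreover, $\|I-\tau_jH\|\leq A$ and $\|\xi_{t+1}\|\leq A\|\xi_t\|$ for a constant $A\geq2$.

Call the block \emph{local} if $\|\xi_t\|\leq r_j^{7/8}$ for $0\leq t\leq N_j$. In that case $z_{j+1}=z_j$. So it suffices to prove that all but finitely many blocks are local. Put $\epsilon=1/(20\log A)<1$. Then $A^{\epsilon L_j}=E_j^{-1/20}\leq r_j^{-1/8}$, and hence
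\begin{equation}\label{EqShort}
N_j\leq\epsilon L_j\quad\Longrightarrow\quad\mbox{the $j$-th block is local.}
\end{equation}

\smallskip
\emph{Step 1: non-local blocks need three directions.} Consider an infinite sequence of non-local blocks. Passing to subsequences, we may assume that $z_j$ is constant, $\tau_j\rightarrow\tau>0$ and $\xi_0/r_j\rightarrow v$. Put
\[
\mu_l=1-\tau\lambda_l,\qquad q_w(t)=\tfrac12\sum_l\lambda_lw_l^2\mu_l^{2t}\qquad(w\in\mathbb{R}^k,\ t=0,1,2,\ldots),
\]
with $0^0=1$. We claim that the $\mu_l$ include three numbers $\nu,\mu,-\mu$ with $|\nu|<1<\mu$.

By (\ref{EqShort}), $N_j\rightarrow\infty$. By (\ref{EqTaylor}), $q_v(t)=\lim_jf(x_{n_j+t})/r_j^2$ for each $t$. So $q_v$ is bounded, and $q_v(1)<q_v(0)$ by Armijo's condition. A bounded linear combination of exponentials with bases at least $1$ is constant. Hence $|\mu_l|<1$ for some $l$.

Next, let $t_j$ be the first $t$ with $\|\xi_t\|>r_j^{15/16}$, and let $\rho_j=\|\xi_{t_j}\|\leq Ar_j^{15/16}$. Since the block goes on to exceed $r_j^{7/8}$, we have $N_j-t_j\rightarrow\infty$. We may assume that $\xi_{t_j}/\rho_j$ tends to a unit vector $w$. On the block, $0\leq f\leq Cr_j^2=o(\rho_j^2)$. So (\ref{EqTaylor}) gives $q_w(t)=0$ for all $t$. Exponentials with distinct bases are linearly independent, so there are $l,m$ with $\mu_l^2=\mu_m^2$ and $\lambda_l<0<\lambda_m$. Then $\mu_l>1>\mu_m$, and hence $\mu_m=-\mu_l$. This proves the claim, and with it case a).

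\smallskip
\emph{Step 2: if $k=3$, then $\Delta_j\geq cL_j$ for non-local blocks.} Otherwise there is a sequence as in Step 1 along which $\Delta_j/L_j\rightarrow0$. Now $\nu,\mu,-\mu$ are all of the $\mu_l$. Let $m=\lfloor\epsilon L_j\rfloor$, which is less than $N_j$. For $t\leq m$, (\ref{EqTaylor}) gives
\[
\xi_t=(I-\tau_jH)^t\xi_0+O(A^{2t}r_j^2),
\]
and we have $A^{3t}r_j\leq r_j^{1/2}$. Hence, for a fixed $\theta\in(\nu^2,1)$,
\[
f(x_{n_j+t})/r_j^2=U(t)+O(\theta^t+r_j^{1/2})\qquad(0\leq t\leq m),
\]
where $U$ is a linear combination of two exponentials whose bases tend to $\mu^2$ as $j\rightarrow\infty$. In particular $|U(t)|\leq C$ for $0\leq t\leq m$.

The linear recurrence satisfied by $U$ gives a matrix which sends $(U(t+1),U(t))$ to $(U(t),U(t-1))$, and whose eigenvalues are the inverses of the two bases. As $j\rightarrow\infty$, it tends to a matrix of spectral radius $\mu^{-2}<1$. So these matrices are uniform contractions for one fixed norm, and $|U(t)|\leq Ce^{-c(m-t)}$. Taking $t=\lfloor m/2\rfloor$, we get
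\[
E_{j+1}\leq f(x_{n_j+t})\leq CE_je^{-cL_j},
\]
which contradicts $\Delta_j/L_j\rightarrow0$.

\smallskip
\emph{Step 3: a potential for local blocks, in any dimension.} A long local block may decrease $f$ by only a bounded factor, so we also keep track of the individual coordinates. With the notation of the $j$-th block, define
\[
W_{j,l}=|\xi_0^l|+E_j^{3/4},\qquad Y_{j,l}=-\mathrm{sign}(\lambda_l)\log W_{j,l},\qquad M_j=\min\{N_j,L_j\}.
\]
Since $E_j^{3/4}\leq W_{j,l}\leq1$, we have $|Y_{j,l}|\leq L_j$.

By (\ref{EqTaylor}), Armijo's condition at $x_{n_j}$ gives
\[
\sum_l\lambda_l^2(\xi_0^l)^2(2-2\alpha-\tau_j\lambda_l)\geq-Cr_j^3 .
\]
So $\sum_l\lambda_l^2(\xi_0^l)^2(2-\alpha-\tau_j\lambda_l)\geq cr_j^2$, and there is an index $i$ with
\[
\tau_j\lambda_i<2-\alpha,\qquad|\xi_0^i|\geq cr_j .
\]
Fix $\gamma\in(0,1/4)$, independent of $j$, such that $1-\tau_j\lambda_l\geq e^{\gamma}$ whenever $\lambda_l<0$, and $|1-\tau_j\lambda_l|\leq e^{-\gamma}$ whenever $\lambda_l>0$ and $l\leq i$. We claim that for a local block
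\begin{equation}\label{EqY}
Y_{j+1,l}-Y_{j,l}+C\Delta_j\geq
\begin{cases}
0&\mbox{if }l<i,\\
\gamma M_j&\mbox{if }l=i,\\
-CM_j&\mbox{if }l>i .
\end{cases}
\end{equation}

Write $N=N_j$, $u=|\xi_0^l|$, $u'=|\xi_N^l|$, $W=W_{j,l}$, $W'=W_{j+1,l}$ and $\kappa=E_j^{3/4}/2$. Then $W=u+2\kappa$ and $W'\leq u'+2\kappa$. In a local block, the error in the first line of (\ref{EqTaylor}) is $O(r_j^{7/4})=o(\kappa)$ at each step.

Suppose $\lambda_l>0$. Then $u'\leq A^N(u+\kappa)$, so $W'\leq2A^NW$. Also $W'\leq1\leq e^{L_j}W$. If $l\leq i$, then $u'\leq e^{-\gamma N}u+\kappa$, so $W'\leq2W$. If $l=i$, then moreover $u\geq cE_j^{1/2}$, so
\[
W'/W\leq e^{-\gamma N}+CE_j^{1/4}\leq Ce^{-\gamma M_j}.
\]

Suppose $\lambda_l<0$. Then $|\xi_{t+1}^l|-\kappa\geq e^{\gamma}(|\xi_t^l|-\kappa)$ at each step, so $u'\geq e^{\gamma N}\max\{u-\kappa,0\}$. Hence
\[
W'\geq e^{-3\Delta_j/4}(u'+2\kappa)\geq\tfrac12e^{-3\Delta_j/4}W .
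\]
If $l=i$, then $u\geq4\kappa$, so $W'\geq\frac12e^{\gamma N}W$. Taking logarithms in all these estimates, and absorbing additive constants by $\Delta_j\geq c$, we obtain (\ref{EqY}).

Now let $\Psi_j=\sum_lb^{k+1-l}Y_{j,l}$, where $b\geq1$ satisfies $\gamma b\geq Ck+1$ with $C$ from (\ref{EqY}). Then the gain at the index $i$ outweighs the losses at all larger indices. So there is a constant $C_1$ such that $|\Psi_j|\leq C_1L_j$ for all blocks, and $\Psi_{j+1}-\Psi_j\geq M_j-C_1\Delta_j$ for local blocks. For any $K\geq C_1+1$, the numbers $\Phi_j=KL_j+\Psi_j$ therefore satisfy
\begin{equation}\label{EqPhi}
L_j\leq\Phi_j\leq2KL_j,\qquad\mbox{and}\quad\Phi_{j+1}\geq\Phi_j+M_j\ \mbox{ for local blocks.}
\end{equation}

\smallskip
\emph{Step 4: case b).} For a non-local block, Step 2 gives
\[
\Phi_{j+1}-\Phi_j\geq(K-C_1)\Delta_j-2C_1L_j\geq L_j,
\]
if $K$ is chosen large enough. So there is $p\geq1$ such that $\Phi_{j+1}\geq\Phi_j+M_j$ and $N_j\leq n_j/(2K)$ for all $j\geq p$. Let $\sigma=\min\{1,\Phi_p/n_p\}$. If $j\geq p$ and $\Phi_j\geq\sigma n_j$, then $L_j\geq\sigma N_j$. Hence $M_j\geq\sigma N_j$ and $\Phi_{j+1}\geq\sigma n_{j+1}$. By induction, $L_j\geq\sigma n_j/(2K)$ for all $j\geq p$. Thus $N_j=o(L_j)$, and (\ref{EqShort}) applies.

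\smallskip
\emph{Step 5: case c).} By (\ref{EqBasic}), there is $\sigma\in(0,1]$ with $\Phi_p\geq L_p\geq\sigma p$ for all large $p$. Take a large $p$ which satisfies (\ref{EqRestart}) with $\eta=\epsilon\sigma/(2K)$. Suppose that $j\geq p$ and $\Phi_j\geq\sigma(p+n_j-n_p)$, which is true for $j=p$. Then $N_j\leq\eta\Phi_j/\sigma\leq\epsilon L_j$. So the block is local, and (\ref{EqPhi}) gives
\[
\Phi_{j+1}\geq\Phi_j+N_j\geq\sigma(p+n_{j+1}-n_p).
\]
By induction, all blocks with $j\geq p$ are local.
\end{proof}

{\bf Remarks.} Each condition in Theorem \ref{TheoremConvergence} is preserved when more search times are inserted, since a new block starts no earlier, and is no longer, than the old block containing it. So the theorem covers the practical rule in which one also searches whenever the old learning rate would increase $f$.

The proof of part 2) uses only that $\tau_j\geq\delta(x_{n_j})$ and that $\tau_j$ satisfies Armijo's condition at $x_{n_j}$. No upper bound on the learning rates is needed there.

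The failures for Morse functions come from a resonance. In Step 1 we found eigenvalues with $\tau(\lambda_l+\lambda_m)=2$, and when $\tau_j=\delta(x_{n_j})$ the limit $\tau$ is one of the numbers $\beta^n\delta_0$. Hence, for one given $C^3$ Morse function and all but countably many $\delta_0$, every schedule is safe. Our lower bounds concern guarantees for a whole class of functions.

For $k\geq4$, the two theorems do not decide every irregular schedule. They do determine how few line searches are enough. Let $S(n)$ be the number of $j$ with $n_j\leq n$. Although searching at the perfect squares is not safe in dimension $4$, there are much sparser schedules which are.

\begin{theorem}\label{TheoremCount}
1) Let $k\geq3$. If a schedule is safe for Morse polynomials on $\mathbb{R}^k$, then $S(n)/\log n\rightarrow\infty$.

2) For every function $\omega(n)\rightarrow\infty$, there is a schedule with $S(n)\leq\omega(n)\log n$ for all large $n$ which is safe for $C^3$ Morse functions in all dimensions.

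3) Let $k\geq4$. No schedule with non-decreasing gaps and $S(n)=O(\sqrt n)$ is safe for Morse polynomials on $\mathbb{R}^k$.
\end{theorem}

\begin{proof}
1) By part 3) of Theorem \ref{TheoremExamples}, $n_{j+1}/n_j\rightarrow1$. So $\log n_{j+1}=o(j)$, while $S(n)=j+1$ for $n_j\leq n<n_{j+1}$.

2) We build the schedule in stages $q=1,2,\ldots$. Stage $q$ starts at a search time $T_q$, where $T_1=0$, and uses the gaps
\[
N_j=1+\lfloor(n_j-T_q)/q\rfloor .
\]
We let $T_{q+1}$ be the first search time after $T_q$ such that $\omega(n)\geq4(q+1)^2$ for all $n\geq T_{q+1}$.

If $n_p=T_q$, then $N_j\leq1+(n_j-n_p)/q$ for all $j\geq p$, in the later stages as well. So for $q\geq2$, (\ref{EqRestart}) holds with $\eta=\max\{1/p,1/q\}$. Hence the schedule is safe by Theorem \ref{TheoremConvergence}.

Within stage $q$, the numbers $n_j-T_q$ begin with $0,1$ and then grow by a factor of at least $1+1/q$ each time. So this stage has at most $2+2q\log n$ search times up to $n$. If $T_q\leq n<T_{q+1}$, with $q\geq2$ and $n\geq3$, then
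\[
S(n)\leq q(2+2q\log n)\leq4q^2\log n\leq\omega(n)\log n .
\]

3) Here $j^2\leq S(n_j)^2\leq Cn_j\leq CjN_j$ for $j\geq1$, so part 4) of Theorem \ref{TheoremExamples} applies.
\end{proof}

We finish with unbounded learning rates. By \cite[Theorem 0.1]{truong}, if one searches at every step, then learning rates as large as $h(\|\nabla f(x_n)\|)$ can be allowed, provided that $\lim_{t\rightarrow0}th(t)=0$. It is argued there that this growth is optimal because the steps of a convergent sequence tend to $0$, but no function is given for which a larger $h$ destroys convergence. The case $N=1$ of the next theorem provides one. The case $N>1$ gives the exact price of re-using such learning rates.

\begin{theorem}\label{TheoremUnbounded}
Let $k\geq2$, let $N\geq1$ be an integer, and let $h:(0,\infty)\rightarrow[\delta_0,\infty)$. Consider sequences which satisfy (\ref{EqRule}) with gaps $N_j\leq N$, where now $\tau_j$ is any number which satisfies Armijo's condition at $x_{n_j}$ and
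\[
\delta(x_{n_j})\leq\tau_j\leq h(\|\nabla f(x_{n_j})\|).
\]
(A sequence which reaches a critical point stays there.)

1) If $\lim_{t\rightarrow0}th(t)^N=0$, and $f$ is $C^2$ with at most countably many critical points, then every such sequence which is bounded converges to a critical point.

2) If $\limsup_{t\rightarrow0}th(t)^N>0$, then there is a $C^{\infty}$ function with at most countably many critical points, and such a sequence with $n_j=Nj$, which is bounded and has exactly two cluster points. It even satisfies Armijo's condition at every step.
\end{theorem}

\begin{proof}
1) As in (\ref{EqDescent}), $g_j=\|\nabla f(x_{n_j})\|\rightarrow0$. Let $\Lambda$ be a Lipschitz constant for $\nabla f$ on a ball containing the sequence. Each step in the $j$-th block has length at most
\[
\tau_j(1+\Lambda\tau_j)^{N-1}g_j\leq Ch(g_j)^Ng_j\rightarrow0 .
\]
So every cluster point of $\{x_n\}$ is a cluster point of $\{x_{n_j}\}$, and hence is critical. A bounded sequence whose steps tend to $0$ has a connected set of cluster points \cite{asic-adamovic}. Being countable, this set is one point.

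2) It suffices to treat $k=2$. Fix $c>0$ such that $th(t)^N\geq2c$ for arbitrarily small $t$. Let $t_0,t_1,\ldots\in(0,c/100)$ be numbers with this property, to be chosen small below. Let $O=(-c,0)$. Let $\Gamma_0$ be the vertical axis, and $\Gamma_1$ the circle with centre $O$ and radius $2c$. Choose a smooth function $F$ which equals $-\frac12\mathrm{dist}(\cdot,\Gamma_0)^2$ on the disc $B((0,0),c/4)$, and $-\frac12\mathrm{dist}(\cdot,\Gamma_1)^2$ on the disc $B((c,0),c/4)$.

Put $p_0=(t_0,c/100)$. For even $j$, let $p_{j+1}$ be the point to the right of $p_j$, at the same height, with $\|p_{j+1}-O\|=2c-t_{j+1}$. For odd $j$, let $p_{j+1}$ be the point of the segment $[p_j,O]$ whose first coordinate is $t_{j+1}$. Thus $p_j$ is at distance $t_j$ from $\Gamma_{j\bmod2}$, and the segment $[p_j,p_{j+1}]$ leads away from this curve along a normal. Its length is between $c/2$ and $3c/2$.

Passing from an odd $j$ to $j+1$ multiplies the height by a factor in $[0.5,0.51]$. So the discs $B(p_j,\rho_j)$ with $\rho_j=2^{-j}c/1000$ are pairwise disjoint, and they lie in the two discs above. Let $b$ be a smooth function which is supported in the unit disc and equals $1$ on $B(0,1/2)$. With $d_j=e^{-j^2}$, put
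\[
f(x)=F(x)+\sum_jd_j\,b\big((x-p_j)/\rho_j\big).
\]
The series converges with all its derivatives, and $f=F+d_j$ on $B(p_j,\rho_j/2)$.

Define $\tau_j$ and $\kappa_j$ by
\[
(1+\tau_j)^Nt_j=t_j+\|p_{j+1}-p_j\|\in[c/2,2c],\qquad\kappa_j=(1+\tau_j)^{N-1}t_j .
\]
Then $\tau_j\leq(2c/t_j)^{1/N}\leq h(t_j)$. Also $1+\tau_j\geq(c/(2t_j))^{1/N}$ and $\kappa_j\leq2c/(1+\tau_j)$. So by taking each $t_j$ small, independently of the others, we can ensure that
\[
\tau_j\geq\delta_0,\qquad\kappa_j<\rho_j/2,\qquad3c\kappa_j\leq d_j-d_{j+1}.
\]

Start from $p_j$, where $\|\nabla f\|=t_j$, and use the learning rate $\tau_j$. Each step goes along the normal and multiplies the distance from its foot on $\Gamma_{j\bmod2}$ by $1+\tau_j$. The first $N-1$ steps stay in $B(p_j,\rho_j/2)$, and they satisfy Armijo's condition because $f$ is concave along the normal there. The last step starts at a point where $\|\nabla f\|=\kappa_j$, and ends at $p_{j+1}$. It decreases $f$ by at least
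\[
d_j-d_{j+1}-\kappa_j^2/2\geq2c\kappa_j\geq\tau_j\kappa_j^2,
\]
so it also satisfies Armijo's condition. We obtain a sequence of the required kind with $x_{Nj}=p_j$, whose cluster points are $(0,0)$ and $(c,0)$.

The closure $X$ of this sequence is countable. Apply (P) with a smooth $\zeta\geq0$ whose zero set is $X$. This does not affect the sequence, and it makes all critical points outside $X$ isolated. So the new function has at most countably many critical points.
\end{proof}

For instance, the bound $h(t)=\delta_0\max\{1,t^{-1/2}\}$, which is used in the experiments of \cite{truong-nguyen2}, has this convergence guarantee when one searches at every step. It loses the guarantee as soon as each learning rate may be used twice.

\end{document}
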